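# Most Specific Generalizations With A Bounded Number Of Descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kietz (1993) showed that the reduced most specific generalization (MSG) of a set of examples can be exponentially long, and asked whether a bound on the number of descriptors makes it polynomial. We answer this for Helft's language of Horn clauses with inequality literals, on examples that consist of objects with unary descriptors and no relations between them.

The answer is no, already for a single descriptor. If the examples have $N$ objects in total, with descriptions from a fixed set of size $T\ge2$, the worst-case length of the MSG reduced under θ-subsumption is $\exp(\Theta(N^{1-1/T}\log N))$. This lower bound cannot be carried over from subsumption to coverage. For every fixed unary vocabulary, one can compute in polynomial time a subclause of the MSG that classifies every possible example as the MSG does. If the vocabulary may grow, however, three descriptors per object can force every consistent clause to have $2^{\Omega(\sqrt N)}$ variables.

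**Keywords:** Inductive Logic Programming, Most Specific Generalization, Inequality Literals, Graph Products.

## 1 Introduction

A bottom-up learner is only useful if the generalizations it builds stay short. Kietz [9] compared the logical MSGs of Plotkin [12] and Helft [7] with the graph matching MSGs of Haussler [6]. He found that the reduced logical MSG grows exponentially even when there are no relations between the objects. His example gives each variable an unbounded number of descriptors, and his paper ends by asking whether a bound on this number restores polynomial growth.

Two versions of the question are easily settled. If relations between objects are allowed, the answer is no. One binary relation can force every consistent clause to be exponentially long [4, Theorem 3.25], and makes the existence of such a clause coNEXPTIME-complete [14, 3]. If there are neither relations nor inequality literals, the answer is yes. With at most $k$ descriptors per object, the reduced MSG has at most $2^k$ variables for each object of the first example.

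The remaining version has inequality literals but no relations. It is the setting of Kietz's comparison, since inequalities are needed to express Haussler's concepts as clauses. The lower bounds in [3, 4, 14] do not apply, because they choose the relations in each example, whereas the meaning of $\neq$ is fixed. We know of no earlier answer in this setting. We prove three results about it.

- Over a fixed set of at least two descriptions, the reduced MSG is exponential in a power of the input size, and we determine that power (Theorem 3).
- Over a fixed vocabulary, a polynomial part of the MSG already covers exactly the same examples (Theorem 4), and consistency is decidable in polynomial time (Corollary 8).
- Over a growing vocabulary with three descriptors per object, all consistent clauses can be exponentially long (Theorem 9).

## 2 A Framework for Induction from Scenes

Let $A$ be a finite set of unary predicates, called *descriptors*. A *scene* $e$ is a nonempty finite set of objects, each with a *description* $\ell(o)\subseteq A$. As in [9], it is written as a ground clause with head $+(e)$. The body contains $p(e,o)$ for each object $o$, and $a(o)$ for each $a\in\ell(o)$. Table 1 gives the learning problem.

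| Component | Choice |
|---|---|
| Background $B$ | $t\neq t'$ for all distinct constants, and the symmetry of $\neq$ |
| Examples $LE$ | scenes over $A$ |
| Hypotheses $LH$ | clauses $+(E)\leftarrow p(E,X_1),\dots,p(E,X_r),L_1,\dots,L_s$, where each $L$ has the form $a(X_i)$ or $X_i\neq X_j$ |
| Generality order | θ-subsumption relative to $B$ |

*Table 1: Helft's learning problem without relations between objects.*

As in the generalizations of scenes displayed in [9], every existential variable is linked to the head by $p$. We leave out the literals $X_i\neq E$, which hold in every scene. By *variables* we mean the existential ones. The positive examples are $e_1,\dots,e_m$ with $m\ge1$, and $N$ is their total number of objects. A clause is *consistent* if it covers all positive examples and no negative one.

### 2.1 The effects of $\neq$ on generality

We regard a clause as a labelled graph. Its vertices are the variables, its edges are the inequalities, and the *label* $\ell(x)\subseteq A$ is the set of descriptors of $x$. A scene is a complete labelled graph. Haussler's hypotheses are the clauses whose graph is complete.

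A *homomorphism* $f:C\to C'$ maps edges to edges and satisfies $\ell(x)\subseteq\ell(f(x))$. A clause $C$ subsumes $C'$ iff $C\to C'$, and it covers a scene $e$ iff $C\to e$. In the second case we call the objects of $e$ *colours*, since $f$ is a proper colouring of $C$.

Plotkin's construction gives the MSG as the product
$$P=e_1\times\dots\times e_m .$$
Its vertices are the tuples $x=(x_1,\dots,x_m)$ with $x_i\in e_i$, and $\ell(x)=\bigcap_i\ell(x_i)$. Two tuples are *adjacent* if they differ in every position. A clause covers all $e_i$ iff it maps to $P$. The *reduced MSG* is the smallest clause $C$ with $C\to P\to C$. If every homomorphism $P\to P$ is bijective, then $P$ is itself reduced.

In the presence of inequalities, two clauses can cover the same scenes without subsuming each other (see [10] for the corresponding containment problem). An unlabelled triangle and an unlabelled 5-cycle are such a pair. So there are two lengths to study: that of the reduced MSG, and that of a shortest clause covering the same scenes.

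### 2.2 The length of the reduced MSG

We first show that a colouring of a product with few colours is governed by one position. For equal factors of size $d$, this is due to Greenwell and Lovász [5] with $d$ colours, and to Brakensiek and Guruswami [1] with up to $2d-2$ colours. We need factors of different sizes and give a direct proof. The device of selecting a repeated colour, used here and twice more below, goes back to Burr, Erdős and Lovász [2].

**Lemma 1:** Let $O_1,\dots,O_m$ have at least $d\ge3$ elements each. Let $f$ be a proper colouring of $O_1\times\dots\times O_m$ with at most $2d-3$ colours. Then there are a position $i$ and an injection $\alpha$ from $O_i$ to the colours such that, for all $t\in O_i$,

$$\text{every tuple } x \text{ with } x_i\neq t \text{ has a neighbour of colour } \alpha(t). \tag{1}$$

In particular, $f(x)=\alpha(t)$ implies $x_i=t$.

**Proof:** We use induction on $m$. For $m=1$ take $\alpha=f$. For $m>1$ write the tuples as $(t,y)$ with $y\in Y=O_2\times\dots\times O_m$.

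Suppose first that for every $y$ the map $f(\cdot,y)$ takes some value $g(y)$ twice. If $y'$ is adjacent to $y$, then every tuple $(t,y')$ has a neighbour of colour $g(y)$. Hence $g$ is a proper colouring of $Y$, and the position and injection obtained for $g$ by induction also work for $f$.

Otherwise $f(\cdot,y_0)$ is injective for some $y_0$. Fix $t\in O_1$, and let $L_t$ be the set of colours different from all $f(t',y_0)$ with $t'\neq t$. Then $|L_t|\le d-2$, and $f(t,y')\in L_t$ for every neighbour $y'$ of $y_0$.

We claim that there is a colour $\alpha(t)\in L_t$ such that every $y\in Y$ has a neighbour $y'$ with $f(t,y')=\alpha(t)$. If not, choose a counterexample $y_\gamma$ for each $\gamma\in L_t$. Together with $y_0$ these are at most $d-1$ tuples, so they have a common neighbour $y'$. Then $f(t,y')$ lies in $L_t$ but differs from every $\gamma\in L_t$, which is impossible.

The claim gives (1) with $i=1$. Finally, $\alpha(t)$ is the colour of some tuple $(t,y)$. For $t'\ne t$ this tuple has a neighbour of colour $\alpha(t')$, so $\alpha$ is injective. q.e.d.

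**Lemma 2:** Let the smallest of $e_1,\dots,e_m$ have $d$ objects, and let the largest have at most $d+s$. Suppose that every description occurring in one of them occurs at least $s+3$ times in each of them.

(a) If $P$ covers a scene $e$ with at most $d+s$ objects, then $e_i\to e$ for some $i$.

(b) If $e_i\not\to e_j$ for all $i\neq j$, then $P$ is reduced.

**Proof:** (a) Let $f:P\to e$. Since $d\ge s+3$, we have $d+s\le2d-3$, and Lemma 1 gives $i$ and $\alpha$. At most $s$ colours lie outside the range of $\alpha$. So for each $t\in e_i$, the tuples with $x_i=t$ receive at most $s+1$ colours.

For each $j\neq i$ and each occurring description $\tau$, fix distinct objects $o(j,\tau,r)$ of $e_j$ with description $\tau$, for $1\le r\le s+2$. Let $x(t,r)$ have the entry $t$ in position $i$ and the entry $o(j,\ell(t),r)$ in each position $j\ne i$. Its label is $\ell(t)$. Two values of $r$ give $x(t,r)$ the same colour. Call this colour $\beta(t)$, so that $\ell(t)\subseteq\ell(\beta(t))$.

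For $t\neq t'$ we can choose $r\neq r'$ with $f(x(t,r))=\beta(t)$ and $f(x(t',r'))=\beta(t')$. These two tuples are adjacent. Hence $\beta$ is injective, and it is a homomorphism $e_i\to e$.

(b) Let $\varphi:P\to P$, and apply the argument above to its $j$-th component $f:P\to e_j$. The position obtained must be $i=j$. Then $\alpha$ is a permutation of $e_j$, and Lemma 1 gives $f(x)=\alpha(x_j)$ for all $x$. As this holds for each $j$, the map $\varphi$ is bijective. q.e.d.

Fix a set $\mathcal T$ of $T$ descriptions. Let $M(N)$ be the largest number of variables in the reduced MSG of scenes that have at most $N$ objects in total and use only descriptions from $\mathcal T$. For $T=1$ the MSG is the smallest example, so $M(N)=N$. This is the only polynomial case.

**Theorem 3:** For every fixed set of $T\ge2$ descriptions,
$$M(N)=\exp\big(\Theta(N^{1-1/T}\log N)\big).$$

**Proof:** Up to isomorphism, a scene is a vector $(n_\tau)_{\tau\in\mathcal T}$ counting the objects of each description.

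*Upper bound.* If two vectors agree in their first $T-1$ entries, one scene embeds in the other. The larger one can be dropped without changing the set of generalizations. After all such deletions, at most $(N^{1/T}+1)^{T-1}$ scenes have size at most $N^{1/T}$, and at most $N^{1-1/T}$ scenes are larger. So $m=O(N^{1-1/T})$, and the product has at most $N^m$ variables.

*Lower bound.* For an integer $q\ge1$ put $s=Tq$. Consider the $q^T$ vectors with $s+3\le n_\tau<s+3+q$ for all $\tau$. Their sizes differ by at most $s$. The weight $\sum_\tau(1+|\tau|)n_\tau$ takes $O(q)$ values on them, so some $m=\Omega(q^{T-1})$ of them have the same weight. Take these as the examples. The weight and $T-1$ entries determine a vector, so $m\le q^{T-1}$, and there are $O(q^T)$ objects in total.

A homomorphism between scenes is injective and can only enlarge descriptions. Between scenes of equal weight it is therefore an isomorphism. By Lemma 2(b) the product is reduced, and it has at least $q^m$ variables. Now take $q=\lfloor cN^{1/T}\rfloor$ for a small constant $c>0$. q.e.d.

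The same estimate holds for the number of literals, which is at least linear and at most quadratic in the number of variables.

### 2.3 A comparison with the graph matching MSG

Here is an explicit instance with the single descriptor *red*. Let $m\ge2$, and let $e_i$ have $m+1+i$ red objects and $3m+2-2i$ objects without a descriptor. As $i$ grows, the number of red objects increases and the total $4m+3-i$ decreases. So no example embeds in another, and Lemma 2 applies with $d=3m+3$ and $s=m-1$. Helft's reduced MSG has exactly
$$\prod_{i=1}^m(4m+3-i)$$
variables, each with at most one descriptor. Reduction removes nothing.

Haussler's MSG of the same examples is unique. It says that there are $3m+3$ different objects, of which $m+2$ are red. It covers the scene with exactly these numbers of objects. No $e_i$ embeds in that scene, so Helft's MSG rejects it by Lemma 2(a).

Theorem 4 of [9] says that, without relations, Helft's MSG is equivalent to the conjunction of all of Haussler's MSGs. Its proof works in the two-object language of Table 4 of that paper. Our example shows that the statement does not extend to scenes of arbitrary size, even with one descriptor.

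### 2.4 A polynomial solution

One might expect that Theorem 3 can be strengthened to all clauses that cover the same scenes as the MSG. This fails for every fixed vocabulary.

**Theorem 4:** Fix a finite set $A$ of unary descriptors. From scenes $e_1,\dots,e_m$ over $A$ one can compute in polynomial time a subclause $Q$ of their MSG $P$ such that, for every scene $e$ over $A$ of any size,
$$Q\to e\iff P\to e .$$

The clause $Q$ keeps only tuples built from a bounded number of simple pieces. From a colouring of $Q$ we will extract a bounded set of positions, and colours that are tied to single objects in those positions. We then show that what remains of $P$ has either many colours to spare, or so few colours that a part of bounded size decides its colourability.

**The construction.** There are $b=2^{|A|}$ labels $S\subseteq A$. For a scene $e$, let $e(S)$ be the set of objects whose description contains $S$. Put $D_S=\min_i|e_i(S)|$, and define
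$$k=16b^3,\qquad w=2k+1,\qquad \Delta_0=32b^3w^3\,4^{8b^2},\qquad \lambda=(2b)^{b+2}.$$
Among the $b+1$ numbers $\Delta_0\lambda^j$ with $0\le j\le b$, choose $\Delta$ such that no $D_S$ lies in $(\Delta,\lambda\Delta]$. Put $h=(2b)^{b+1}\Delta$. Both $\Delta$ and $h$ are bounded in terms of $A$. Each label is either *small*, with $D_S\le\Delta$, or *large*, with $D_S>2bh$.

In every positive example, name the objects of description $\tau$ by $(\tau,1),(\tau,2),\dots$. Call $(\tau,r)$ *reserved* if $r\le h$. Two positions are *alike* if their scenes have the same reserved objects. There are at most $(h+1)^b$ classes of alike positions.

We use the following fact twice. It is proved by choosing the subsets in order of increasing size.

> (D) If at most $b$ sets $Z_S$ satisfy $|Z_S|\ge b\,n_S$ for integers $n_S\ge0$, then they have pairwise disjoint subsets of sizes $n_S$.

For large $S$, let $n_S=\lfloor D_S/(2b)\rfloor\ge D_S/(4b)$. Each $e_i(S)$ has at least $D_S-bh\ge b\,n_S$ unreserved objects. Applying (D) in each position, we choose $n_S$ tuples in $\prod_ie_i(S)$, the *threads* of $S$. They have no reserved entries, and any two threads, of the same or different labels, differ in every position.

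For a set $J\subseteq\{1,\dots,m\}$, its *gaps* are the maximal intervals of positions outside $J$. Let $V$ consist of the tuples $x$ for which there is a set $J$ with $|J|\le k$ and one of the following properties.

- (V1) On each gap of $J$, the tuple $x$ coincides with some thread.
- (V2) Outside $J$ all entries of $x$ are reserved, and alike positions outside $J$ carry equal entries.

Let $Q$ be the subclause of $P$ induced by $V$. There are at most $(N+1)^k$ choices for $J$ and the entries on $J$. Each has at most $N^{k+1}$ completions of kind (V1), and a bounded number of kind (V2). So $|V|=O(N^w)$, and $Q$ is computable in polynomial time. The set $V$ is nonempty by (V2). Since threads are disjoint and avoid reserved objects,

$$\text{each } y\in V \text{ agrees, in one or more positions, with at most } w \text{ threads.} \tag{2}$$

**Colouring with few colours.** A *box system* consists of finite sets $O_1,\dots,O_m$ and, for each $S$ in some index set, a box $R(S)=\prod_iR_i(S)$ with $R_i(S)\subseteq O_i$ and a list of colours $F(S)$. It is *colourable* if the union of the boxes has a proper colouring in which, for every $S$, all tuples of $R(S)$ get colours from $F(S)$. Two elements of $O_i$ are *twins* if they lie in the same sets $R_i(S)$.

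**Lemma 5:** Suppose the lists of a box system contain fewer than $h$ colours altogether. Then neither of the following operations changes its colourability:

(a) deleting an element of some $O_i$ that has at least $h$ other twins;

(b) deleting a position $i$ if another position has, up to renaming of elements, the same sets $O_i$ and $R_i(S)$.

**Proof:** (a) Let $t\in O_i$ be the element. We must extend a colouring of the smaller system to the tuples $x$ with $x_i=t$. Replacing $t$ by $h$ of its twins gives $h$ tuples in the same boxes as $x$. Two of them have the same colour, which we give to $x$. Every neighbour of $x$ belongs to the smaller system and is adjacent to at least one of these two tuples. So the extension is proper.

(b) Forgetting position $i$ preserves adjacency and membership in each box. So does filling it in by copying the other position. Colourings can be pulled back along both maps. q.e.d.

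**Pinnings.** Let $e$ be a scene. A *pinning* consists of a set $J$ of positions, together with an assignment of pairs $(i,t)$, where $i\in J$ and $t\in e_i$, to some of the colours of $e$. Each colour is pinned to at most one pair. For each label $S$, a pinning determines
$$\begin{aligned}
F(S)&=\{\gamma\in e(S):\gamma\text{ is not pinned}\},\\
R_i(S)&=\{t\in e_i(S):\text{no colour of } e(S) \text{ is pinned to }(i,t)\},\\
R(S)&=\textstyle\prod_iR_i(S),\qquad \rho_S=\min_i|R_i(S)|.
\end{aligned}$$
Note that $\rho_S\le D_S$, and that $R_i(S)=e_i(S)$ for $i\notin J$.

The pinning is *good* if the labels can be divided into *poor* and *rich* ones so that, with $Z=\bigcup_{S\text{ poor}}F(S)$:

- (G1) $|Z|<h$;
- (G2) $|F(S)\setminus Z|\ge b\rho_S$ for every rich $S$;
- (G3) the box system formed by $R(S)$ and $F(S)$ for the poor labels is colourable.

**Lemma 6:** If there is a good pinning, then $P\to e$.

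**Proof:** By (G2) and (D), choose pairwise disjoint sets $F'(S)\subseteq F(S)\setminus Z$ of size $\rho_S$ for the rich labels. For rich $S$, colour $R(S)$ properly with $F'(S)$, using the entry in a position $i$ with $|R_i(S)|=\rho_S$.

Now let $x\in P$ have label $S$. If $x\notin R(S)$, then some colour of $e(S)$ is pinned to a pair $(i,x_i)$, and we give $x$ such a colour. If $x\in R(S)$, we use the colouring just chosen when $S$ is rich, and the colouring from (G3) when $S$ is poor.

In all cases the colour lies in $e(S)$. Tuples with the same pinned colour agree in a position and so are not adjacent. The set of pinned colours, the set $Z$ and the sets $F'(S)$ are pairwise disjoint. Hence the colouring is proper. q.e.d.

**Lemma 7:** If $Q\to e$, then there is a good pinning with $|J|\le k$.

**Proof:** Let $f:Q\to e$.

*Step 1: locating the colours.* Let $I$ be an interval of positions and $v\in\prod_{i\in I}e_i$. Say that a colour $\gamma$ is *anchored at* $(I,v)$ if for every $y\in V$ there is an $x\in V$ with
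$$f(x)=\gamma,\qquad x|_I=v,\qquad x_j\neq y_j\ \text{ for all } j\notin I.$$
Anchors have two properties.

(A1) If $\gamma$ is anchored at $(I,v)$, every $y\in V$ of colour $\gamma$ agrees with $v$ somewhere in $I$. Otherwise the tuple $x$ provided for $y$ would be adjacent to $y$.

(A2) If $\gamma$ is anchored at $(I,v)$ and at $(I',v')$, then $I\cap I'\neq\emptyset$. Suppose the intervals are disjoint. The second anchor gives a tuple $y\in V$ with $y|_{I'}=v'$. The first then gives a tuple of colour $\gamma$ that differs from $v'$ throughout $I'$, contrary to (A1).

Pairwise intersecting intervals have a common point. So for each colour that has an anchor, we can choose a position lying in all its anchor intervals. We call it the *seat* of the colour.

Every set $J$ now defines a pinning: pin $\gamma$ to $(i,t)$ if $i\in J$ and $\gamma$ is anchored at $(\{i\},t)$. By (A1) and (A2) there is at most one such pair. By (A1), every tuple of $V$ with this colour has the entry $t$ in position $i$. It follows that

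$$x\in V\cap R(S)\ \Longrightarrow\ f(x)\in F(S). \tag{3}$$

When $J$ grows, the lists $F(S)$ can only shrink.

*Step 2: choosing $J$.* Start with $J=\emptyset$. As long as some large label $S$ has not been treated and satisfies $|F(S)|\le2bD_S$, treat it as follows. Scan the positions from left to right, counting the colours of $F(S)$ seated at them. Whenever the count exceeds $n_S/2$, mark the current position and reset the count. After the scan, add the marked positions to $J$.

Since $|F(S)|\le2bD_S\le8b^2n_S$, one treatment adds at most $16b^2$ positions. Thus the final set has $|J|\le k$. From now on we use its pinning. For every treated $S$,

$$|F(S)|\le8b^2n_S,\ \text{ and each gap contains the seats of at most } n_S/2 \text{ colours of } F(S). \tag{4}$$

*Step 3: every label satisfies $|F(S)|\ge2b\rho_S$ or $\rho_S\le\Delta$.* For small labels and for untreated large labels this follows from $\rho_S\le D_S$. So let $S$ be treated, and assume $|F(S)|<2b\rho_S$. In particular $\rho_S>0$.

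Divide the positions into *blocks*: the singletons $\{i\}$ with $i\in J$, and the gaps of $J$. There are at most $w$ blocks. For $I=\{i\}\subseteq J$, let $W_I=R_i(S)$. For a gap $I$, let $W_I$ consist of the restrictions to $I$ of the $n_S$ threads of $S$. Distinct members of $W_I$ differ in every position of $I$, and
$$|W_I|\ge\delta:=\rho_S/(4b).$$
By (V1), the grid $G=\prod_IW_I$ lies in $V\cap R(S)$. Let $x$ be uniformly random in $G$. Then $f(x)\in F(S)$ by (3).

Call a colour $\gamma\in F(S)$ *bound* if it is anchored at $(I,v)$ for some block $I$ and some $v\in W_I$. Choose one such pair for each bound colour. As $\gamma$ is not pinned, $I$ is a gap, and it contains the seat of $\gamma$. By (A1), $f(x)=\gamma$ implies $x|_I=v$.

Let $u_I$ be the number of bound colours assigned to the gap $I$. By (4), we have $u_I\le n_S/2$ and $\sum_Iu_I\le8b^2n_S$. The blocks of $x$ are independent, and $1-\xi\ge4^{-\xi}$ for $0\le\xi\le1/2$. Therefore

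$$\Pr[f(x)\text{ is not bound}]\ \ge\ \prod_{I\text{ gap}}\Big(1-\frac{u_I}{n_S}\Big)\ \ge\ 4^{-8b^2}. \tag{5}$$

Next we show that each colour which is not bound is rare. This is the usual count for an intersecting family that is not a star (compare [8]). Let $\gamma\in F(S)$ be such a colour, and suppose $f(z)=\gamma$ for some $z\in G$. For each block $I$, the colour is not anchored at $(I,z|_I)$. So there is a tuple $y^I\in V$ such that every tuple of colour $\gamma$ that equals $z$ on $I$ agrees with $y^I$ somewhere outside $I$.

If $f(x)=\gamma$, then $x$ is not adjacent to $z$, so $x|_I=z|_I$ for some block $I$. Then $x$ agrees with $y^I$ somewhere in another block $I'$. At most $w$ members of $W_{I'}$ do so: this is (2) if $I'$ is a gap, and there is at most one otherwise. Summing over the pairs $(I,I')$ gives
$$\Pr[f(x)=\gamma]\le w^2\cdot\frac1\delta\cdot\frac w\delta .$$
Together with (5), this yields
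$$4^{-8b^2}\le|F(S)|\,\frac{w^3}{\delta^2}\le\frac{32b^3w^3}{\rho_S}.$$
Hence $\rho_S\le\Delta_0\le\Delta$, as required.

*Step 4: the pinning is good.* Among the $b+1$ numbers $(2b)^j\Delta$ with $0\le j\le b$, choose $\mu$ such that no $|F(S)|$ lies in $(\mu,2b\mu]$. Call $S$ poor if $|F(S)|\le\mu$, and rich otherwise. Then $|Z|\le b\mu<h$, which is (G1).

A rich label has $|F(S)|>2b\mu\ge2b\Delta$. So $|F(S)|\ge2b\rho_S$ in both cases of Step 3. Also $|F(S)|\ge2|Z|$. Hence $|F(S)\setminus Z|\ge|F(S)|/2\ge b\rho_S$, which is (G2).

For (G3), consider the box system of the poor labels. In positions outside $J$, objects with the same description are twins. By Lemma 5(a) we may delete all unreserved objects in these positions. By Lemma 5(b) we may then keep just one position from each class of alike positions outside $J$.

Take a tuple of the remaining system and restore the deleted positions by copying. The result has property (V2), and copying preserves adjacency and membership in each box. By (3), applying $f$ to the restored tuples colours the remaining system. q.e.d.

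**Proof of Theorem 4:** The time bound was shown with the construction. Since $Q$ is a subclause of $P$, it covers every scene that $P$ covers. The converse follows from Lemmas 7 and 6. q.e.d.

Testing whether an arbitrary clause covers a scene includes graph colouring. For the MSG, pinnings avoid this test.

**Corollary 8:** Fix a finite set $A$ of unary descriptors.

(a) Given scenes $e_1,\dots,e_m$ and $e$ over $A$, one can decide in polynomial time whether the MSG of $e_1,\dots,e_m$ covers $e$. Hence one can decide in polynomial time whether a consistent clause exists, and construct one if it does.

(b) If this MSG covers $e$, then so does the MSG of a subset of the examples whose size is bounded in terms of $A$ alone.

**Proof:** (a) By Lemmas 6 and 7, $P\to e$ holds iff there is a good pinning with $|J|\le k$. There are polynomially many sets $J$. For each of them, the sets $R_i(S)$ and $F(S)$ are determined up to renaming by the following numbers:

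- for each $i\in J$, each description $\tau$ and each set $\Sigma$ of descriptions, the number of objects $t\in e_i$ of description $\tau$ such that the descriptions of the colours pinned to $(i,t)$ form the set $\Sigma$;
- for each description, the number of unpinned colours that have it.

These are boundedly many integers, each at most the input size, and a count of the colours of each description shows whether they are realized by a pinning. We try all choices, and all divisions into poor and rich labels. Conditions (G1) and (G2) are checked directly. If (G1) holds, Lemma 5 reduces the system in (G3) to one of bounded size.

A consistent clause exists iff $P$ covers no negative example, and in that case $Q$ is one.

(b) Take a good pinning with $|J|\le k$. Keep the positions of $J$, one position attaining each $\rho_S$, and one from each class of alike positions outside $J$. These are at most $k+b+(h+1)^b$ positions. Conditions (G1) and (G2) are unchanged, and (G3) is preserved by Lemma 5. So the proof of Lemma 6 applies to the smaller product. q.e.d.

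### 2.5 The limit of the polynomial solution

Kietz's question can also be read as bounding only the number of descriptors of each object or variable. Under that reading, no analogue of Theorem 4 holds once objects may have three descriptors.

We let the examples jointly check a binary counter, as is familiar from intersections of automata [11]. Each bit value is guarded by a door that a walk can open, close and test, a device used in hardness proofs for games [13]. Here the doors are built from inequalities and unary descriptors alone.

**Theorem 9:** For every $n\ge1$ there are $2n+2$ positive scenes and one negative scene, over $5n+3$ descriptors and with $O(n^2)$ objects in total, such that:

- every object has at most three descriptors, and every variable of the MSG has at most one;
- a consistent clause exists;
- every consistent clause has at least $2^n$ variables.

**Proof:** Let $H$ be the directed graph in Table 2, whose arcs act on $n$ bits.

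| Arc | Instruction |
|---|---|
| $\mathit{src}\to r_0$ (the start arc) | write 0 to every bit |
| $r_0\to v_1$ | none |
| $v_j\to u_j$ | read 0 from bit $j$ |
| $u_j\to r_j$ | write 1 to bit $j$ |
| $v_j\to u'_j$ | read 1 from bit $j$ |
| $u'_j\to v_{j+1}$ | write 0 to bit $j$ |
| $r_j\to r_{j-1}$ | none |
| $v_{n+1}\to\mathit{snk}$ (the final arc) | none |

*Table 2: A binary counter ($1\le j\le n$).*

The graph has $4n+4$ nodes and $5n+3$ arcs. Each node lies on at most three arcs. There are no loops, and no two arcs join the same pair of nodes. An arc leads from its *tail* to its *head*.

A *run* is a walk that begins with the start arc, ends with the final arc, and in which every read finds the value last written. There is exactly one run. It counts through all values of the bits and uses the arc $r_0\to v_1$ exactly $2^n$ times.

*The examples.* The descriptors are the arcs of $H$. The positive scenes are the following.

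- In $e_{\rm head}$ the objects are the nodes, and each arc holds of its head only.
- In $e_{\rm tail}$ the objects are the nodes, and each arc holds of its tail only.
- For each bit $j$ and each $c\in\{0,1\}$, the scene $e_{j,c}$ has the nodes and one private object per arc. An arc that writes $c$ to bit $j$ holds of its private object only. An arc that writes $1-c$ to bit $j$ holds of its head only. An arc that reads $c$ from bit $j$ holds of its tail only. Every other arc holds of its head and its tail.

The negative scene $e^-$ contains all nodes except $\mathit{src}$ and $\mathit{snk}$, each described by its incident arcs. It also contains $4n+4$ objects without descriptors.

Every object has at most three descriptors. In a clause covering $e_{\rm head}$ and $e_{\rm tail}$, two descriptors of one variable would have the same head and the same tail. So each variable of such a clause has at most one descriptor.

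*Walks as clauses.* For a walk $a_1,\dots,a_L$ beginning with the start arc, its *path clause* has the literals $a_l(X_l)$ and $X_l\neq X_{l+1}$. We claim that this clause covers all scenes $e_{j,c}$ iff all reads of the walk are correct.

Suppose the reads are correct. In $e_{j,c}$, send a variable to the private object of its arc if that arc writes $c$ to bit $j$. Otherwise send it to the tail if bit $j$ has value $c$ after the arc, and to the head if not. This respects the descriptors. Consecutive variables could only collide if the first went to a head and the second to a tail. That would mean that bit $j$ changed to $c$ without being written.

Conversely, let the first wrong read be a read of $c$ from bit $j$. The last preceding write to this bit wrote $1-c$, so in $e_{j,c}$ its variable must go to a head. The inequalities force each following variable, up to the wrong read, to a head as well. But the arc of the wrong read holds only of its tail. This proves the claim.

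The path clause of the run therefore covers all $e_{j,c}$. It covers $e_{\rm head}$ and $e_{\rm tail}$ because $H$ has no loops. In $e^-$ its first variable must go to a head, and hence so must all the others. This is impossible for the final arc. So the clause is consistent.

*The lower bound.* Let $C$ be any consistent clause. Call a variable *reached* if it ends a path of $C$ whose descriptors form a walk in $H$ beginning with the start arc. It makes no difference whether such paths may repeat variables, since the part between two repetitions can be cut out.

Suppose that no variable carrying the final arc is reached. We construct a homomorphism $C\to e^-$. Send each reached variable to the head of its arc, and each other variable with a descriptor to the tail of its arc. Neither $\mathit{src}$ nor $\mathit{snk}$ is used. The remaining variables can be properly coloured with the $4n+4$ objects without descriptors, because $C\to e_{\rm head}$.

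Consider adjacent variables with descriptors. Their arcs have different heads, since $C\to e_{\rm head}$, and different tails, since $C\to e_{\rm tail}$. If one is reached and its head is the tail of the other's arc, then the other is reached too. So they receive different objects. Thus $C\to e^-$, contrary to consistency.

Hence $C$ contains a path of distinct variables whose descriptors form a walk from the start arc to the final arc. Since $C$ covers all $e_{j,c}$, the claim shows that this walk is the run. So $C$ has at least $2^n$ variables. q.e.d.

## 3 Conclusion

For clauses with inequality literals on scenes without relations, a bound on the number of descriptors does not make the reduced MSG polynomial. With a fixed set of $T\ge2$ descriptions its worst-case length is $\exp(\Theta(N^{1-1/T}\log N))$, and with one descriptor it can be superpolynomially long while Haussler's MSG is unique and short.

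Over a fixed vocabulary this growth is caused by θ-subsumption, since a polynomial subclause covers exactly the same scenes. Over a growing vocabulary with three descriptors per object, it can affect every consistent clause.

Two questions remain open. The degree $32\cdot8^{|A|}+1$ in our bound on the number of variables of $Q$ is far too large for practical use, and we do not know whether the degree has to depend on $A$ at all. We also do not know whether Theorem 9 holds with one or two descriptors per object.
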